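# Sequential Batching Speeds Up Normalized SGD in the Convex Regime: Tight High-Probability Guarantees and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mini-batch Normalized SGD on smooth convex objectives when the noise has a bounded $\alpha$-central moment. Let $\kappa=LR_0^2/\varepsilon$ and $S=(\sigma R_0/\varepsilon)^{\alpha/(\alpha-1)}$. Chezhegov and Gorbunov (2026) proved that $\tilde{\mathcal O}(\kappa+\kappa S)$ oracle calls suffice for the best iterate to be $\varepsilon$-accurate. We keep their update and their assumptions, but choose each batch size by a sequential test at the current point. This lowers the complexity to
$$\mathcal O\left(\kappa\ln\tfrac3\delta+\left(\sqrt\kappa+\ln\tfrac3\delta\right)S\right)$$
at confidence $1-\delta$, and the output is computed from stochastic gradients alone. We then prove two lower bounds, both valid for every non-increasing sequence of step sizes. First, any rule that fixes the batch size before sampling at the current point needs $\Omega(\kappa+\kappa S)$ calls. This closes the gap for arbitrary predetermined schedules in the dimension-free setting. Second, every batch rule needs $\Omega(\kappa+\sqrt\kappa S)$ calls. At fixed confidence, both lower bounds are attained without logarithmic losses.

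## 1 Introduction

Large-scale training increasingly relies on optimizers that fix the size of an update and use the gradient only to orient it. Muon (Jordan et al., 2024) is a prominent example, and Normalized SGD is the most elementary one. Such updates also suit the heavy-tailed gradient noise seen in practice (Zhang et al., 2020), since no single sample can move the iterate far.

For non-convex problems, mini-batch Normalized SGD has optimal oracle complexity (Hübler et al., 2024). For convex problems it does not. Chezhegov and Gorbunov (2026) gave a best-iterate guarantee with
$$\mathcal O\big(\kappa(1+S)\ln^2(\kappa/\delta)\big)\tag{1}$$
oracle calls. For constant steps, they showed that (1) is tight up to logarithms among non-decreasing batch schedules. For general predetermined schedules, they obtained only $\Omega(\kappa+\sqrt\kappa S)$. They left this gap open, along with adaptive batch sizes, changing step sizes, and the selection of an output without function values.

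**Our contribution.** We show that the complexity depends on *when* the batch size is decided.

- If it may depend on samples at the current point, the stochastic term of (1) improves by a factor of $\sqrt\kappa$, and an explicit average of the iterates is accurate (Theorem 2). Under bounded variance, the complexity drops from $\tilde{\mathcal O}(\varepsilon^{-3})$ to $\mathcal O(\varepsilon^{-5/2})$. No batch rule does better (Theorem 4).
- If it is decided beforehand, even with randomization and knowledge of all earlier iterations, the complexity is $\Theta(\kappa(1+S))$ (Theorems 1 and 3).

Table 1 collects these results.

## 2 Preliminaries

**Notation.** The norm is Euclidean, and $0/\|0\|=0$. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on everything before iteration $k$. For an accuracy $\varepsilon>0$ and a failure probability $\delta\in(0,1)$, let
$$q=\frac{\alpha}{\alpha-1},\quad \kappa=\frac{LR_0^2}{\varepsilon},\quad S=\Big(\frac{\sigma R_0}{\varepsilon}\Big)^q,\quad r=\sqrt{\frac\varepsilon L}=\frac{R_0}{\sqrt\kappa},\quad \ell=\ln\frac3\delta .$$
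Constants hidden in $\mathcal O$, $\Omega$ and $\Theta$ depend only on $\alpha$. The symbol $\tilde{\mathcal O}$ also hides logarithms.

**Problem setup.** We minimize $f(x)=\mathbb E_\xi f(x,\xi)$ over $\mathbb R^d$. We are given $x_0$ and $R_0$ with $\|x_0-x^*\|\le R_0$ for a minimizer $x^*$, and we write $f^*=f(x^*)$.

**Assumption 1.** The function $f$ is convex.

**Assumption 2.** The gradient $\nabla f$ is $L$-Lipschitz.

**Assumption 3.** Oracle calls use independent draws of $\xi$. For some $\alpha\in(1,2]$ and all $x$,
$$\mathbb E\nabla f(x,\xi)=\nabla f(x),\qquad \mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^\alpha\le\sigma^\alpha .$$

**Batch rules.** At iteration $k$, Normalized SGD calls the oracle several times at $x_k$, averages a nonempty subset of the answers into $g_k$, and sets
$$x_{k+1}=x_k-\gamma_k\frac{g_k}{\|g_k\|}.\tag{2}$$
The steps $\gamma_k>0$ are predetermined. The number of calls and the subset may be random and may depend on the answers seen so far. We call such a general rule *sequential*. A rule is *predictable* if the number of calls in each iteration is fixed before the first of them is made. Every predetermined schedule is predictable.

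## 3 Related Works

**Normalized methods in the convex case.** The closest work is Chezhegov and Gorbunov (2026), described above. Earlier, Hazan et al. (2015) treated bounded quasi-convex objectives with large batches. In the deterministic setting, Levy (2017) and Orabona (2023) average the iterates with weights $1/\|\nabla f(x_k)\|$. Our output is a stochastic version of that average. Takezawa and Gorbunov (2026) study the deterministic last iterate.

**Adaptive batch sizes.** Using more samples where the gradient is small is an established idea. It underlies the norm test (Byrd et al., 2012) and Lazy-SGD (Levy, 2017), which is the nearest precedent for our algorithm. Those batch sizes scale as $\|\nabla f(x_k)\|^{-2}$, and the steps do not have a prescribed length. Our batch size scales as $\|\nabla f(x_k)\|^{-1}$ for every $\alpha$. Sizing a sample by a pilot experiment goes back to Stein (1945). A recent example of a predictable rule is the scheduler of Fazla et al. (2026).

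**Gradient clipping and lower bounds.** Clip-SGD needs $\tilde{\mathcal O}(\kappa+S)$ calls under our assumptions (Sadiev et al., 2023), so it remains faster than the methods considered here. Our lower bounds reuse two ideas of Chezhegov and Gorbunov (2026): rare-signal oracles, and a zigzag across a shallow slope. Smoothing a maximum of affine functions is a standard way to build hard instances (Guzmán and Nemirovski, 2015). Ma and Chen (2026) use Moreau envelopes to prescribe trajectories of gradient descent.

## 4 Main Results

Both upper bounds use the parameters
$$c=10^{-4},\qquad \nu=\frac{c\,\varepsilon}{R_0},\qquad \lambda_0=\Big(\frac{32\sigma^\alpha}{\nu}\Big)^{\frac1{\alpha-1}},\qquad \gamma_k\equiv\gamma=\frac{cR_0}{\max\{\sqrt\kappa,\ell\}}.\tag{3}$$
We have not optimized numerical constants.

### 4.1 Constant batch size

As a baseline, we remove the factor $\ln^2(\kappa/\delta)$ from the leading term of (1).

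**Theorem 1.** *Let Assumptions 1–3 hold and $\kappa\ge1$. Run (2) with the parameters (3) and batch size $B=1+\lfloor\lambda_0/\nu\rfloor$ for $K=1+\lfloor4R_0^2/(\gamma r)\rfloor$ iterations. Then $\min_{k<K}f(x_k)-f^*\le\varepsilon$ with probability at least $1-\delta$, and*
$$\#\text{oracle calls}=\mathcal O\big((\kappa+\sqrt\kappa\,\ell)(1+S)\big).$$

### 4.2 Sequential batch sizes

The next method counts how many stochastic gradients are needed for their sum to reach a fixed norm. It then draws a fresh batch of that size.

> **Algorithm 1** Normalized SGD with pilot batching
>
> **Input:** starting point $x_0$, step $\gamma$, threshold $\lambda$, integer $N$
>
> **for** $k=0,\dots,6N-1$ **do**
> 1. Draw stochastic gradients at $x_k$ until their sum has norm at least $\lambda$, or until $N+1$ have been drawn. Let $B_k$ be their number.
> 2. Let $g_k$ be the mean of $B_k$ fresh stochastic gradients at $x_k$, and set $x_{k+1}=x_k-\gamma g_k/\|g_k\|$.
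> 3. Set $w_k=B_k-1$ and $W_{k+1}=\sum_{j\le k}w_j$. If $W_{k+1}\ge N$, **return** $\bar x=\sum_{j\le k}w_jx_j/W_{k+1}$.
>
> **end for**; **return** $\bar x=x_0$

**Theorem 2 (Main result).** *Let Assumptions 1–3 hold and $\kappa\ge1$. Run Algorithm 1 with the parameters (3) and*
$$\lambda=\max\{\lambda_0,\ 3\sqrt{L\varepsilon},\ 2L\gamma\ell\},\qquad N=\Big\lceil\frac{25\lambda R_0^2}{\gamma\varepsilon}\Big\rceil .$$
*Then $f(\bar x)-f^*\le\varepsilon$ with probability at least $1-\delta$. On every run,*
$$\#\text{oracle calls}\le16N=\mathcal O\left(\frac{LR_0^2}{\varepsilon}\ln\frac3\delta+\Bigg(\sqrt{\frac{LR_0^2}{\varepsilon}}+\ln\frac3\delta\Bigg)\Big(\frac{\sigma R_0}{\varepsilon}\Big)^{\frac{\alpha}{\alpha-1}}\right).$$

The proof bounds the weighted mean of the gaps $f(x_k)-f^*$, so the best iterate is also $\varepsilon$-accurate.

*Key proof highlights.* Let $G$ be the gradient norm and $\sigma_B$ the noise level of a batch. Lemma 4 of Chezhegov and Gorbunov (2026) bounds the bias of normalization by $\mathcal O(\sigma_B/G)$. The linear part of the error has mean zero, and cancelling it gives $\mathcal O((\sigma_B/G)^\alpha)$. The method tolerates a bias of order $\varepsilon/(R_0G)$, so a batch of size $\lambda/G$ is enough. The pilot finds this size without knowing $G$. The usual distance recursion controls $\sum_k\varepsilon/G_k$ by $R_0^2/\gamma$, and hence also controls the total number of samples. The proof is in Appendix B.

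### 4.3 Negative results

We say that a method *succeeds within $N$ calls* if the convex hull of the iterates computed with at most $N$ calls contains a point $x$ with $f(x)-f^*\le\varepsilon$. This covers both the best iterate and every weighted average.

**Theorem 3 (Lower bound for predictable rules).** *Let $\kappa\ge2^{16}$ and $\gamma_0\ge\gamma_1\ge\dots>0$. Suppose that (2) with a predictable rule succeeds within $N$ calls with probability at least $1/2$ on every problem in dimension $N+3$ satisfying Assumptions 1–3. Then*
$$N\ge2^{-16}\kappa\max\{1,32^{-q}S\}.$$

The hard instance makes the iterates bounce between steep walls, where each step gains little. At rare random iterations the wall is shallow. A large batch then gains a full step, while a small batch loses one. The losses cancel all the progress made on steep walls. A predictable rule cannot anticipate these iterations, so it must keep paying for large batches.

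**Theorem 4 (Lower bound for sequential rules).** *Let $\kappa\ge2^{16}$, $\delta\le1/2$ and $\gamma_0\ge\gamma_1\ge\dots>0$. Suppose that (2) with a sequential rule succeeds within $N$ calls with probability at least $1-\delta$ on every problem in dimension $N+3$ satisfying Assumptions 1–3. Then*
$$N=\Omega(\kappa+\sqrt\kappa S).$$
*If $S\ge2\cdot32^q$, then also $N=\Omega(S\ln(1/\delta))$.*

Thus Algorithm 1 is optimal in this class for fixed $\delta$. When $S\ge\max\{\kappa,2\cdot32^q\}$, which holds for small $\varepsilon$ whenever $\sigma>0$, it is optimal uniformly over $\delta\le1/2$.

**Table 1.** Oracle complexity of Normalized SGD at fixed confidence. The earlier lower bounds assume constant steps. Ours allow non-increasing steps.

| Batch rule | Chezhegov and Gorbunov (2026) | This paper |
|---|---|---|
| Predetermined, non-decreasing | $\Theta(\kappa+\kappa S)$ up to logarithms | $\Theta(\kappa+\kappa S)$ |
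| Predetermined, arbitrary | $\Omega(\kappa+\sqrt\kappa S)$, $\tilde{\mathcal O}(\kappa+\kappa S)$ | $\Theta(\kappa+\kappa S)$ |
| Predictable | $\tilde{\mathcal O}(\kappa+\kappa S)$ | $\Theta(\kappa+\kappa S)$ |
| Sequential | $\tilde{\mathcal O}(\kappa+\kappa S)$ | $\Theta(\kappa+\sqrt\kappa S)$ |

## 5 Conclusion

We determined the dimension-free oracle complexity of convex Normalized SGD with non-increasing steps. Sampling at the current point before choosing the batch size saves exactly a factor of $\sqrt\kappa$ in the stochastic term. The same samples supply the weights for an accurate output.

Our hard instances grow in dimension with the budget, whereas the earlier ones are at most two-dimensional. We therefore do not settle the gap in a fixed dimension. Our lower bounds also do not cover momentum, or steps that are non-monotone or data-dependent.

## References

Byrd, R. H., Chin, G. M., Nocedal, J., and Wu, Y. (2012). Sample size selection in optimization methods for machine learning. *Mathematical Programming*, 134.

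Chezhegov, S. and Gorbunov, E. (2026). Normalized SGD in the convex regime: High-probability guarantees, momentum and lower bounds. *NeurIPS*.

Fazla, A., Upadhyay, A., Kaya, E. C., Sahin, M. B., and Hashemi, A. (2026). Why does adaptive batching help LLM pretraining? A perspective from unbounded variance. arXiv:2610.02355.

Guzmán, C. and Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31.

Hazan, E., Levy, K., and Shalev-Shwartz, S. (2015). Beyond convexity: Stochastic quasi-convex optimization. *NeurIPS*.

Hübler, F., Fatkhullin, I., and He, N. (2024). From gradient clipping to normalization for heavy tailed SGD. arXiv:2410.13849.

Jordan, K. et al. (2024). Muon: An optimizer for hidden layers in neural networks. Blog post.

Levy, K. (2017). Online to offline conversions, universality and adaptive minibatch sizes. *NeurIPS*.

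Ma, J. and Chen, Y. (2026). A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93.

Orabona, F. (2023). Normalized gradients for all. arXiv:2308.05621.

Sadiev, A. et al. (2023). High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance. *ICML*.

Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics*, 16.

Takezawa, Y. and Gorbunov, E. (2026). Last-iterate convergence rate of normalized gradient descent under Hölder smoothness. arXiv:2610.06070.

Zhang, J. et al. (2020). Why are adaptive methods good for attention models? *NeurIPS*.

## A Auxiliary facts and results

We use the standard consequences of Assumptions 1 and 2:
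$$\frac{\|\nabla f(x)\|^2}{2L}\le f(x)-f^*\le\min\Big\{\langle\nabla f(x),x-x^*\rangle,\ \frac L2\|x-x^*\|^2\Big\}.$$

**Lemma 1** (Hübler et al., 2024, Lemma 10). *Martingale differences $\zeta_1,\dots,\zeta_n\in\mathbb R^d$ with finite $\alpha$-th moments satisfy $\mathbb E\|\sum_i\zeta_i\|^\alpha\le2\sum_i\mathbb E\|\zeta_i\|^\alpha$.*

**Lemma 2** (Ville's inequality). *Let $Z_k$ be $\mathcal F_{k+1}$-measurable, with $\mathbb E[e^{Z_k}\mid\mathcal F_k]\le1$ for a filtration $(\mathcal F_k)$. For $t>0$, with probability at least $1-e^{-t}$, we have $\sum_{k<n}Z_k\le t$ for all $n$.*

The next lemma is the sharper bias bound. It plays the role that the clipping-bias bound has in Sadiev et al. (2023).

**Lemma 3** (Bias of normalization). *Let $X=g+\zeta$, where $g\ne0$ and $\mathbb E\zeta=0$. Put $u=X/\|X\|$, $\bar u=g/\|g\|$ and $\rho=\mathbb E\|\zeta\|^\alpha/\|g\|^\alpha$. Then*
$$\|\mathbb Eu-\bar u\|\le3\rho,\qquad \mathbb E\|u-\bar u\|^2\le4\rho .$$
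*Moreover, $\|u-\bar u\|\le2\|\zeta\|/\|g\|$ for every value of $\zeta$.*

*Proof.* By scaling, assume $\|g\|=1$. Since $\|u-X\|\le|1-\|X\||\le\|\zeta\|$, we have $\|u-\bar u\|\le2\min\{1,\|\zeta\|\}$. Hence $\|u-\bar u\|^2\le4\|\zeta\|^\alpha$. This proves the last two claims.

Let $P$ be the orthogonal projection onto $\bar u^\perp$. As $\mathbb EP\zeta=0$, it remains to show
$$\|u-\bar u-P\zeta\|\le3\|\zeta\|^\alpha.$$
This is immediate if $X=0$, because then $\zeta=-\bar u$. Otherwise, the component along $\bar u$ has size
$$1-\langle u,\bar u\rangle=\tfrac12\|u-\bar u\|^2\le2\|\zeta\|^\alpha.$$
The orthogonal component is $Pu-P\zeta=(1-\|X\|)Pu$. The number $\|Pu\|$ equals the distance from $\bar u$ to the line spanned by $X$, so it is at most $\min\{1,\|\zeta\|\}$. The orthogonal component therefore has norm at most $\min\{\|\zeta\|,\|\zeta\|^2\}\le\|\zeta\|^\alpha$. ∎

**Lemma 4** (Moreau, 1965). *If $F:\mathbb R^d\to\mathbb R$ is convex, then $f(x)=\min_{x'}\{F(x')+\frac L2\|x-x'\|^2\}$ satisfies Assumptions 1 and 2. If $g\in\partial F(x-g/L)$, then $\nabla f(x)=g$.*

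## B Upper Bounds

Write $\Delta_k=f(x_k)-f^*$, $G_k=\|\nabla f(x_k)\|$ and $D_k=\|x_k-x^*\|$, and set
$$H_k=\max\{G_k,\nu\},\qquad h_k=\frac{\Delta_k}{H_k},\qquad b_k=\frac{\varepsilon}{H_k},\qquad \pi_k=\frac{\nu}{H_k}=\frac{c\,b_k}{R_0}\in(0,1].$$
Since $rG_k\le\sqrt{2\varepsilon\Delta_k}\le\Delta_k+\varepsilon$ and $r\nu\le\varepsilon$,
$$r\le h_k+b_k.\tag{4}$$
For the analysis, we let the recursion run forever and ignore its stopping rule. Let $T=\inf\{k:D_k>2R_0\}$. The index $n$ below is always finite.

### B.1 Constant batch size

**Lemma 5** (Descent lemma). *Suppose that, given the past and $B_k$, the vector $g_k$ is the mean of $B_k$ fresh samples. Suppose also that*
$$\mathbb P_k\{B_k\le\lambda_0/(2G_k)\}\le\pi_k/8\qquad\text{whenever }G_k\ge\nu.\tag{5}$$
*Then, with probability at least $1-\delta/3$, for all $n\le T$,*
$$D_n^2\le(1+8c)R_0^2-(2-c)\gamma\sum_{k<n}h_k+9c\gamma\sum_{k<n}b_k.\tag{6}$$

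*Proof.* Let $u_k$ and $\bar u_k$ be the normalizations of $g_k$ and $\nabla f(x_k)$. Put
$$X_k=\mathbf 1\{k<T\}\,\frac{\langle\bar u_k-u_k,\,x_k-x^*\rangle}{4R_0}\in[-1,1].$$
We claim that $\mathbb E_ke^{X_k}\le e^{\pi_k}$. If $G_k<\nu$, this holds because $\pi_k=1$.

Let $G_k\ge\nu$, and condition on a value $B_k>\lambda_0/(2G_k)$. By Lemma 1, the parameter $\rho$ of Lemma 3 satisfies
$$\rho\le\frac{2\sigma^\alpha}{B_k^{\alpha-1}G_k^\alpha}=\frac{\nu}{16G_k}\Big(\frac{\lambda_0}{B_kG_k}\Big)^{\alpha-1}\le\frac{\pi_k}8 .$$
For the other values of $B_k$, we use $\|u_k-\bar u_k\|\le2$ and (5). Together these give
$$\|\mathbb E_ku_k-\bar u_k\|\le\tfrac58\pi_k,\qquad \mathbb E_k\|u_k-\bar u_k\|^2\le\pi_k.$$
Thus $\mathbb E_kX_k\le5\pi_k/16$ and $\mathbb E_kX_k^2\le\pi_k/4$. The claim follows from $e^t\le1+t+t^2$ on $[-1,1]$.

By Lemma 2, with probability at least $1-\delta/3$, we have $\sum_{k<n}X_k\le\sum_{k<n}\pi_k+\ell$ for all $n$. Convexity gives $\langle\bar u_k,x_k-x^*\rangle\ge h_k$. Hence, for $k<T$,
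$$D_{k+1}^2\le D_k^2-2\gamma h_k+8\gamma R_0X_k+\gamma^2 .$$
Now sum over $k<n$ and use $R_0\pi_k=cb_k$, $\gamma\ell\le cR_0$ and $\gamma\le cr\le c(h_k+b_k)$. ∎

*Proof of Theorem 1.* Condition (5) holds because $B>\lambda_0/\nu$. Work on the event of Lemma 5, and suppose that $\Delta_k>\varepsilon$ for all $k<K$. Then $b_k\le h_k$, so (6) gives
$$D_n^2+\gamma\sum_{k<n}h_k\le2R_0^2\qquad\text{for }n\le\min\{K,T\}.$$
In particular $T>K$. By (4), $h_k\ge r/2$, and so $K\gamma r/2\le2R_0^2$. This contradicts the choice of $K$. Finally, $B=\mathcal O(1+S)$ and $K=\mathcal O(\kappa+\sqrt\kappa\,\ell)$. ∎

### B.2 Sequential batch sizes

The parameters of Theorem 2 satisfy
$$\sigma^\alpha\lambda^{1-\alpha}\le\nu/32,\qquad \nu\le\lambda/2,\qquad N\ge\lambda/\nu.\tag{7}$$

**Lemma 6** (Length of the pilot). *In Algorithm 1:*

*(a) $\mathbb P_k\{B_k\le\lambda/(2H_k)\}\le\pi_k/8$. In particular, (5) holds.*

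*(b) If $G_k\ge\nu$ and $m=\lceil4\lambda/G_k\rceil$, then $\mathbb P_k\{B_k>jm\}\le(\pi_k/8)^j$ for every integer $j\ge1$.*

*Proof.* Regard the pilot as the beginning of an infinite i.i.d. stream. Let $M_i$ be the sum of its first $i$ noise vectors.

(a) Let $n=\lfloor\lambda/(2H_k)\rfloor\le N$. If $B_k\le n$, the threshold was reached at some $i\le n$. Then $\|M_i\|\ge\lambda-nG_k\ge\lambda/2$. By Doob's maximal inequality, Lemma 1 and (7), this has probability at most
$$2n\sigma^\alpha(2/\lambda)^\alpha\le4\sigma^\alpha\lambda^{1-\alpha}/H_k\le\pi_k/8 .$$

(b) If $B_k>jm$, each of the first $j$ blocks of $m$ samples has a sum of norm less than $2\lambda\le mG_k/2$. The noise in each block then has norm greater than $mG_k/2$. For one block, the probability of this is at most
$$\frac{2m\sigma^\alpha}{(mG_k/2)^\alpha}=\frac{2^{1+\alpha}\sigma^\alpha}{G_k(mG_k)^{\alpha-1}}\le\frac{2^{3-\alpha}\sigma^\alpha\lambda^{1-\alpha}}{G_k}\le\frac{\pi_k}8 .$$
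The blocks are independent. ∎

**Lemma 7** (Weights). *With probability at least $1-2\delta/3$, for all $n\le T$,*
$$\sum_{k<n}b_k\le\sum_{k<n}h_k+\frac{8\varepsilon W_n}{\lambda}+\frac{2R_0\ell}{c},\tag{8}$$
$$\sum_{k<n}w_k\Delta_k\le6\lambda\sum_{k<n}h_k+2c\varepsilon W_n+A\ell,\qquad A:=8\lambda R_0+2LR_0^2.\tag{9}$$

*Proof.* **Inequality (8).** If $H_k>\lambda/2$, then $G_k=H_k$ and $\Delta_k\ge\lambda^2/(8L)\ge\varepsilon$. So $b_k\le h_k$ for these indices.

If $H_k\le\lambda/2$, put $Y_k=\pi_k\mathbf 1\{B_k>\lambda/(2H_k)\}\in[0,1]$. When $Y_k\neq0$, we have $w_k\ge\lfloor\lambda/(2H_k)\rfloor\ge\lambda/(4H_k)$. Hence $Y_k\le4\nu w_k/\lambda$ in all cases. Lemma 6(a) gives
$$\mathbb E_ke^{-Y_k}\le1-(1-e^{-1})\tfrac78\pi_k\le e^{-\pi_k/2}.$$
Apply Lemma 2 to $\pi_k/2-Y_k$ on these indices, and to $0$ on the others. With probability at least $1-\delta/3$, for all $n$,
$$\sum_{k<n:\,H_k\le\lambda/2}\pi_k\le\frac{8\nu W_n}{\lambda}+2\ell .$$
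Multiplying by $\varepsilon/\nu=R_0/c$ proves (8).

**Inequality (9).** Let $k<T$, so that $\Delta_k\le2R_0G_k$ and $\Delta_k\le2LR_0^2$. If $G_k<\nu$, then $w_k\Delta_k\le2c\varepsilon w_k$.

If $G_k\ge\nu$, take $m$ from Lemma 6(b) and let $J=\lfloor w_k/m\rfloor$. Since $m\le4\lambda/G_k+1$,
$$w_k\Delta_k\le4\lambda h_k+m\Delta_kJ,\qquad m\Delta_k\le A,\qquad m\Delta_k\pi_k\le(4\lambda+\nu)h_k\le5\lambda h_k .$$
The event $J\ge j$ is the event $B_k>jm$. Therefore
$$\mathbb E_k(e^J-1)\le\sum_{j\ge1}(e-1)e^{j-1}(\pi_k/8)^j\le\frac{e-1}{8-e}\,\pi_k\le\frac{\pi_k}3 .$$
Use $e^{tJ}\le1+t(e^J-1)$ with $t=m\Delta_k/A\in[0,1]$. This gives
$$\mathbb E_k\exp\Big(\frac{w_k\Delta_k-6\lambda h_k}{A}\Big)\le\exp\Big(\frac{(4+5/3-6)\lambda h_k}{A}\Big)\le1 .$$
Lemma 2, applied on the indices with $k<T$ and $G_k\ge\nu$, proves (9) with probability at least $1-\delta/3$. ∎

*Proof of Theorem 2.* Work on the event where (6), (8) and (9) all hold. It has probability at least $1-\delta$. With $Q=R_0^2/\gamma$, the parameters satisfy
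$$25Q\le\varepsilon N/\lambda\le26Q,\qquad R_0\ell\le cQ,\qquad 2LR_0^2\ell\le\lambda Q .$$
Let $K=\inf\{n:W_n\ge N\}$. Since $w_k\le N$, we have $W_n\le2N$ for $n\le K$.

**The iterates stay bounded.** For $n\le\min\{K,T\}$, inequality (8) gives $\sum_{k<n}b_k\le\sum_{k<n}h_k+418Q$. Substituting into (6), we get
$$D_n^2+\gamma\sum_{k<n}h_k\le(1+3770c)R_0^2\le2R_0^2 .$$
So no such $n$ equals $T$, and both estimates hold for every $n\le K$. In particular, $\sum_{k<n}h_k\le2Q$.

**The method stops in time.** By (4), every $n\le K$ satisfies $nr\le422Q\le17\varepsilon N/\lambda$. Since $\lambda r\ge3\varepsilon$, this forces $K\le6N$. Hence the algorithm returns the weighted average.

**The output is accurate.** By (9),
$$\sum_{k<K}w_k\Delta_k\le(12+8c+1)\lambda Q+2c\varepsilon W_K\le\Big(\frac{14}{25}+2c\Big)\varepsilon W_K\le\varepsilon W_K .$$
Convexity now gives $f(\bar x)-f^*\le\varepsilon$.

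**Oracle calls.** Every run makes $2\sum_k(w_k+1)\le2(2N+6N)=16N$ calls. We have $R_0/\gamma=\max\{\sqrt\kappa,\ell\}/c$ and $\lambda_0R_0/\varepsilon=(32/c)^{1/(\alpha-1)}S$. The three terms defining $\lambda$ thus contribute $\mathcal O((\sqrt\kappa+\ell)S)$, $\mathcal O(\kappa+\sqrt\kappa\,\ell)$ and $\mathcal O(\kappa\ell)$ to $N$. ∎

## C Negative Results and Lower Bounds

With $N$ calls, a method completes at most $N$ iterations. Write $x=(y,z)\in\mathbb R\times\mathbb R^{N+2}$, and set
$$\mu=\frac{8\varepsilon}{R_0},\qquad \eta=\frac{16\mu}{L}=\frac{128R_0}{\kappa}\le16r,$$
$$m=\#\{k<N:\gamma_k\ge16r\},\qquad \bar n=\#\{k<N:\gamma_k\ge\eta\}.$$
The steps are non-increasing, so both sets of indices are initial segments.

### C.1 The hard instances

Let $v_k=(e_{k+2}-e_{k+3})/\sqrt2$ for $-1\le k<N$, where $(e_i)$ is the standard basis of $\mathbb R^{N+2}$. These are unit vectors. Consecutive ones have inner product $-1/2$, and all other pairs are orthogonal.

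Fix an integer $n\in[m,\bar n]$ and slopes $s_k\in[\mu,L\gamma_k/16]$ for $m\le k<n$. For $k<m$, put $s_k=2\sqrt{L\varepsilon}$. Define
$$a_{-1}=16r,\qquad a_k=\gamma_k\ \ (0\le k<m),\qquad a_k=\frac{\gamma_ks_k}{\sqrt{s_k^2+\mu^2}}\ \ (m\le k<n).$$
Let $z_{-1}=0$ and $z_{k+1}=z_k-a_kv_k$. The starting point is $x_0=(R_0/2,z_0)$. Its squared norm is $R_0^2/4+256r^2\le R_0^2$.

**Lemma 8.** *There are $\tau>0$ and a function $f$ satisfying Assumptions 1 and 2, with $f^*=f(0)=0$, such that:*

*(a) $f(y,z)>\varepsilon$ whenever $y\ge R_0/4$;*

*(b) $\nabla f(R_0/2,z_k)=(0,s_kv_k)$ for $0\le k<m$;*

*(c) on $U_k=\{(y,z):y\ge R_0/4,\ \|z-z_k\|\le\tau\}$, the gradient equals $(\mu,s_kv_k)$ if $m\le k<n$, and $(\mu,0)$ if $k=n$.*

*Proof.* For $0\le k<n$, we have $a_k\in[\gamma_k/\sqrt2,\gamma_k]$. Monotonicity of the steps then gives
$$\frac{s_k}{L}\le\frac{\min\{a_{k-1},a_k\}}8\quad(0\le k<n),\qquad a_{k+1}\le\sqrt2\,a_k\quad(0\le k<n-1).$$
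For $0\le j<n$, define
$$\omega_j(z)=s_j\big(\langle v_j,z-z_j\rangle+2s_j/L\big),\qquad z_j'=z_j-(s_j/L)v_j\in[z_j,z_{j+1}].$$
Then $\omega_j(z_j')=s_j^2/L$.

Follow $\omega_j/s_j$ along the polygonal path $z_{-1},z_0,\dots,z_n$. It changes only on the segments that start at $z_{j-1}$, $z_j$ and $z_{j+1}$.

- Up to $z_{j-1}$, it equals $2s_j/L-a_{j-1}/2\le-a_{j-1}/4$.
- At $z_{j-1}'$ (if $j\ge1$), it is at most $-a_{j-1}/4+a_{j-1}/16<0$.
- From $z_{j+1}$ on, it is at most $a_j(1/4-1+1/\sqrt2)<0$.

So $\omega_j$ is negative at $0$, at $z_n$, and at every $z_k'$ with $k\ne j$.

Let $f$ be the envelope from Lemma 4 of
$$F(y,z)=\max\Big\{0,\ \mu y,\ \max_{j<m}\omega_j(z),\ \max_{m\le j<n}\big(\mu y+\omega_j(z)\big)\Big\},$$
where empty maxima are omitted. Then $0\le f\le F$ and $F(0)=0$, so $f^*=f(0)=0$.

(a) From $F\ge\mu y$ we get $f\ge\mu y-\mu^2/(2L)$. For $y\ge R_0/4$, this is at least $2\varepsilon-32\varepsilon/\kappa>\varepsilon$.

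(b) For $k<m$, we have $\omega_k(z_k')=4\varepsilon=\mu R_0/2$. So the piece $\omega_k$ attains the maximum at $(R_0/2,z_k')$, and Lemma 4 applies.

(c) On $U_k$ we have $y-\mu/L>0$. Choose $\tau$ so small that all the strict signs above persist within distance $\tau$. For $m\le k<n$, the piece $\mu y+\omega_k$ then attains the maximum at $(y-\mu/L,\ z-s_kv_k/L)$. For $k=n$, the piece $\mu y$ attains it at $(y-\mu/L,z)$. Lemma 4 applies in both cases. ∎

The sets $U_k$ are pairwise disjoint and avoid the points in (b), because the gradients there are all different.

**Stochastic oracle.** Define $p$ by
$$1/p=\max\{1,(\sigma/(4\mu))^q\}=\max\{1,32^{-q}S\}.$$
Let $\xi=1/p$ with probability $p$, and $\xi=0$ otherwise. For a vector field $\phi$ with $\|\phi\|\le2\mu$, set
$$\nabla f(x,\xi)=\nabla f(x)+(\xi-1)\phi(x).$$
This oracle is unbiased, and it is exact if $p=1$. If $p<1$, its $\alpha$-central moment is at most $2p^{1-\alpha}(2\mu)^\alpha\le\sigma^\alpha$. So Assumption 3 holds.

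The answers can be realized as gradients of sample functions. Only finitely many points are reachable with $N$ calls. Around each, place a smooth bump whose gradient equals $\phi$ at that point and has its largest norm there, keeping the supports disjoint. Then replace $\phi$ by the gradient of the sum of the bumps.

A call with $\xi\ne0$ is a *signal*. Let $V\sim\mathrm{Bin}(N,p)$ count the signals among the first $N$ draws. In both proofs below, $\phi=0$ outside the sets $U_k$. By Lemma 8(b), $x_k=(R_0/2,z_k)$ for all $k\le m$. By Lemma 8(a), success requires an iterate whose first coordinate $y_k$ is below $R_0/4$.

### C.2 Proof of Theorem 3

**Part 1: a random instance.** Take $n=\bar n$. Independently mark each $k\in[m,N)$ as *shallow* with probability $\rho_k=\min\{1,8\eta/\gamma_k\}$, and as *steep* otherwise. All $k\ge n$ are shallow. For $m\le k<n$, put $s_k=\mu$ if $k$ is shallow and $s_k=L\gamma_k/16$ if it is steep. There are finitely many markings, so one $\tau$ works for all of them.

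Let $\theta=\min\{1/4,\ \tau/(2N^2\gamma_0)\}$ and $\mathcal R(y,z)=(-y,z)$. On $U_n$, and on $U_k$ for shallow $k<n$, set
$$\phi=\nabla f-\theta\,\mathcal R\nabla f.$$
Set $\phi=0$ elsewhere. Then $\|\phi\|\le\frac54\sqrt2\mu\le2\mu$.

**Part 2: the trajectory.** Stop the run when $y_k<R_0/4$ or when the next batch would exceed the budget. We show by induction that $x_k\in U_{\min\{k,n\}}$ at every executed iteration $k\ge m$.

At a steep iteration, the oracle is exact, and $z$ moves by $-a_kv_k$. At a shallow iteration, let $\bar\xi$ be the mean of the multipliers of the averaged answers. Then
$$g_k=\bar\xi\,\nabla f(x_k)+(1-\bar\xi)\,\theta\,\mathcal R\nabla f(x_k).$$
If $\bar\xi=0$, the step is the exact normalized step with its first coordinate reversed. Otherwise $\bar\xi\ge1/N$, so $\|g_k/\bar\xi-\nabla f(x_k)\|\le N\theta\|\nabla f(x_k)\|$. By the pointwise bound in Lemma 3, the step is then within $2N\theta\gamma_0\le\tau/N$ of the exact one.

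In every case, the increment of $z$ is within $\tau/N$ of $-a_kv_k$, or of $0$ if $k\ge n$. The accumulated error is at most $\tau$, which completes the induction.

Let $P_k=y_k-y_{k+1}$, and let $I_k$ be the indicator that iteration $k$ receives a signal. We have shown that:

- if $k$ is steep, then $P_k\le\gamma_k\mu/s_k=\eta$;
- if $k$ is shallow, then $P_k\le\gamma_k$;
- if $k$ is shallow and $I_k=0$, then $P_k\le-\gamma_k/2$.

**Part 3: progress requires signals.** Condition on all draws of $\xi$ and on the internal randomness of the method. By Part 2, everything observed before iteration $k$ is a function of the marks with indices below $k$. The rule is predictable, so the same is true of the number of calls in iteration $k$, of whether that iteration is executed, and of $I_k$. The mark of $k$ is independent of all these.

Let $\beta=1/(16r)$, so that $\beta\eta\le1$ and $\beta\gamma_k\le1$ for $k\ge m$. On $[0,1]$, we have $e^t\le1+2t$ and $e^{-t}\le1-t/2$. Averaging over the mark of $k$ gives
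$$\mathbb Ee^{\beta P_k}\le\begin{cases}1+2\beta\eta+2\beta\rho_k\gamma_k\le e^{18\beta\eta},&I_k=1,\\[2pt] 1+2\beta\eta(1-\rho_k)-\beta\rho_k\gamma_k/4\le1,&I_k=0.\end{cases}$$
The last inequality holds because either $\rho_k=1$ or $\rho_k\gamma_k=8\eta$.

Apply Lemma 2 to $\beta(P_k-18\eta I_k)$, extended by zero after the run stops, with $t=\beta R_0/8=\sqrt\kappa/128\ge2$. Outside an event of probability at most $e^{-2}$, all iterates of the stopped run satisfy
$$R_0/2-y_k\le18\eta V+R_0/8 .$$
Success then requires $V>R_0/(144\eta)=\kappa/18432$. By Markov's inequality,
$$\mathbb P\{\text{success}\}\le e^{-2}+\frac{18432\,pN}{\kappa}.$$
If $N\le2^{-16}\kappa/p$, the right-hand side is below $1/2$. The success probability is then below $1/2$ for some fixed marking, which contradicts the hypothesis. ∎

### C.3 Proof of Theorem 4

**Part 1: deterministic term.** With an exact oracle, all batch rules generate the same sequence of iterates. One call per iteration produces the longest initial segment of that sequence, and this rule is predictable. Theorem 3 with $\sigma=0$ therefore gives $N\ge2^{-16}\kappa$.

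**Part 2: stochastic terms.** We adapt the signal-counting argument from Theorem 7 of Chezhegov and Gorbunov (2026). Take $n=m$, and let $\phi=\nabla f$ on $U_m$ and $\phi=0$ elsewhere. The first $m$ steps leave $y=R_0/2$ unchanged. Afterwards, while $y\ge R_0/4$, every answer equals $(\xi\mu,0)$.

An iteration without a signal does not move the iterate. An iteration with a signal lowers $y$ by less than $16r$ and leaves $z$ unchanged. Whatever the batch rule, success thus requires $V>R_0/(64r)=\sqrt\kappa/64$. Markov's inequality gives $1/2\le64pN/\sqrt\kappa$, that is,
$$N\ge\frac{\sqrt\kappa}{128\,p}\ge\frac{32^{-q}}{128}\sqrt\kappa\,S .$$

Finally, if $S\ge2\cdot32^q$, then $p\le1/2$ and
$$\delta\ge\mathbb P\{V=0\}=(1-p)^N\ge e^{-2pN}.$$
Hence $N\ge\frac12\,32^{-q}S\ln(1/\delta)$. ∎
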